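# The Number and the Coefficients of Multistar Facets for the Weighted Clique Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The $b$-clique polytope is the convex hull of the cliques with at most $b$ nodes in a complete graph on $n$ nodes. Sørensen found three classes of facets of this polytope that are supported on multistars. In each class the satellites are all alike and the coefficients are linear in $b$. We ask what happens when the satellites may differ, and study all facets whose support lies in the multistar with a given nucleus of $k$ nodes, for fixed $k\ge 2$.

The largest coefficient of these facets has exact order $b^{2^k-k(k+1)/2}$ when $b\to\infty$ and $n\ge(1+\varepsilon)b$ for a fixed $\varepsilon>0$. Their number is $(k!+o(1))^n$ when $k+2\le b=o(n)$. When $b/n$ tends to a constant in $(0,1)$ and $k$ is large, their number eventually lies between $2^{(1-\varepsilon_k)k^2n}$ and $2^{k^2n}$, where $\varepsilon_k\to0$. The lower bounds come from three new classes of facet defining inequalities. For a given nucleus the first class can be separated exactly by sorting.

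**Keywords:** Edge-weighted clique problem; Boolean quadric polytope; Cardinality constraint; Multistar inequalities; Facets.

## 1 Introduction

In the weighted maximal $b$-clique problem (WCP) we are given a complete graph with weights on its nodes and edges, and we look for a heaviest clique of at most $b$ nodes. Cutting-plane algorithms for the WCP rely on facets of the associated $b$-clique polytope $P_n(b)$. This paper concerns the facets whose support lies in a multistar. A multistar consists of a complete *nucleus* and a set of *satellites*, each joined to the whole nucleus and to no other satellite.

Park et al. [12] began the study of $P_n(b)$, building on Padberg's work on the Boolean quadric polytope [11]. Macambira and de Souza [7] and Hunting et al. [6] added further facets. The star inequalities of [12] and one class in [6] have a nucleus of one node. Sørensen [13] obtained the clique-star, cut-star and $T$-star inequalities, whose nuclei may be large, by summing overlapping clique or cut inequalities and then adding satellites. Djeumou Fomeni et al. [4] later derived cutting planes by weakening cubic multiples of a knapsack constraint. For the WCP these have a nucleus of two nodes and satellites of a few different kinds, and Djeumou Fomeni [3] showed that they yield facets.

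In all these classes either the nucleus has at most two nodes or the satellites are all alike, and the coefficients are at most linear in $b$. We ask how typical this is. Fix a nucleus of $k\ge2$ nodes and consider all facets of $P_n(b)$ that have coefficient zero on every edge between two satellites. Let $F(n,b,k)$ be their number. Let $M(n,b,k)$ be their largest absolute coefficient when each inequality is scaled to coprime integers. Put
$$e_k=2^k-k(k+1)/2 .$$
We prove the following for fixed $k$.

- If $\varepsilon>0$ is fixed, $n\ge(1+\varepsilon)b$ and $b\to\infty$, then $M(n,b,k)=\Theta(b^{e_k})$. For $k=2,\dots,6$ the exponents are $1,2,6,17,43$.
- If $k+2\le b=o(n)$, then $F(n,b,k)=(k!+o(1))^n$. At most $(2+o(1))^n$ of these facets treat all satellites in their support alike.
- If $b/n\to\beta\in(0,1)$ and $k$ is large in terms of $\beta$, then $2^{(1-\varepsilon_k)k^2n}\le F(n,b,k)\le 2^{k^2n}$ for large $n$. Here $\varepsilon_k\to0$ as $k\to\infty$.

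General 0–1 polytopes can have very large coefficients and very many facets, by results of Alon and Vũ [1] and Bárány and Pór [2]. We know of no earlier estimates for multistar facets. Our proofs use the threshold formula for a sum of largest values (see Ogryczak and Tamir [9]), Edmonds' greedy construction [5] and Padberg's sequential lifting [10]. The third result also uses a theorem of Tikhomirov [14].

Section 2 describes the structure of an arbitrary multistar facet, derives the upper bounds, and introduces the three classes that give the lower bounds. Section 3 gives a separation procedure for the first class. We report no computational experiments.

We write $K_n=(V_n,E_n)$ for the complete graph, $x_v$ and $y_{uv}$ for the node and edge variables, and $\delta(v)$ for the set of edges at $v$. Sums of variables over a set are written $x(\cdot)$ and $y(\cdot)$. We identify node sets with their incidence vectors, use $X+v$ and $X-v$ for adding and deleting a node, and put $a^+=\max\{a,0\}$.

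A polynomial of degree at most two in $x$ is called *quadratic*. It is read as an affine function of $(x,y)$ by replacing $x_v^2$ with $x_v$ and $x_ux_v$ with $y_{uv}$. A *root* of an inequality is a set of at most $b$ nodes at which the slack is zero. Since $P_n(b)$ is full-dimensional for $b\ge2$, a nonzero valid inequality defines a facet if and only if every quadratic that vanishes at all its roots is a multiple of its slack.

## 2 Multistar facets of the $b$-clique polytope

Throughout, $N\subset V_n$ is a nucleus of $k\ge2$ nodes, $R=V_n\setminus N$ is the set of satellites, and $b\ge k+2$. For $X\subseteq N$ let $b_X=b-|X|$. A *multistar inequality* is an inequality
$$\sum_{r\in R}\ell_r(x)\,x_r\le q(x),\tag{1}$$
where $q$ is quadratic, every $\ell_r$ is affine, and these functions involve only the variables of $N$.

We shall often use the quadratic $\kappa(x)=\frac12(x(N)-1)(x(N)-2)$. In this notation the result of [13] on clique-star inequalities reads as follows.

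**Proposition 1** *For nonempty $R'\subseteq R$ the inequality*
$$\sum_{r\in R'}(1-x(N))\,x_r\le b\,\kappa(x)\tag{2}$$
*is valid for $P_n(b)$. It defines a facet if and only if $|R'|\ge b+1$.* □

To analyse (1) in general we compare the functions $\ell_r$ with a nonnegative function $\lambda$ on the subsets of $N$. Define
$$A_X=\{r\mid \ell_r(X)>\lambda(X)\},\qquad T_X=\{r\mid \ell_r(X)=\lambda(X)\},$$
$$g(X)=b_X\lambda(X)+\sum_{r\in R}(\ell_r(X)-\lambda(X))^+ .\tag{3}$$
For $U\subseteq R$ with $|U|\le b_X$ we have
$$g(X)-\sum_{r\in U}\ell_r(X)=(b_X-|U|)\lambda(X)+\sum_{r\in R\setminus U}(\ell_r(X)-\lambda(X))^++\sum_{r\in U}(\lambda(X)-\ell_r(X))^+ .\tag{4}$$
So (1) is valid whenever $q\ge g$. The expression (4) is zero exactly when
$$A_X\subseteq U\subseteq A_X\cup T_X,\qquad\text{and}\qquad |U|=b_X\ \text{ if }\ \lambda(X)>0.\tag{5}$$

The *threshold* of (1) is the following choice of $\lambda$. We let $\lambda(X)$ be the $b_X$-th largest of the numbers $\ell_r(X)$, or $0$ if that number is negative or does not exist. Then $|A_X|<b_X$, some $U$ with $|U|\le b_X$ satisfies (5), and $T_X\ne\emptyset$ if $\lambda(X)>0$. With this choice (1) is valid if and only if $q\ge g$.

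Call $X$ *tight* if $q(X)=g(X)$. When $q\ge g$, the roots are the feasible sets $X\cup U$ for which $X$ is tight and (5) holds.

The *pattern* of a satellite $r$ is the list of signs of $\ell_r(X)-\lambda(X)$ for $X\subseteq N$. There are at most $\tau=3^{2^k}$ patterns. The *contact set* of $r$ is $\{X\mid r\in T_X\}$, and $r$ is *anchored* if its contact set contains $k+1$ affinely independent points.

Consider the following linear system in an unknown quadratic $q'$, affine functions $\ell'_r$, and a function $\lambda'$:
$$\begin{aligned}
\ell'_r(X)&=\lambda'(X)&&\text{for all }X\text{ and }r\in T_X,\\
\lambda'(X)&=0&&\text{for all }X\text{ with }\lambda(X)=0,\\
q'(X)&=(b_X-|A_X|)\lambda'(X)+\sum_{r\in A_X}\ell'_r(X)&&\text{for all tight }X.
\end{aligned}\tag{6}$$
It is solved by $(q,\ell,\lambda)$.

**Lemma 1** *Suppose that (1) defines a facet of $P_n(b)$, and let $\lambda$ be its threshold.*

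1. *Every solution of (6) is a multiple of $(q,\ell,\lambda)$.*
2. *Two distinct satellites with the same pattern are anchored and have the same function.*
3. *Every satellite outside $\bigcup_X A_X$ is anchored, unless the facet is given by $y_{vr}\ge0$ or $y_{vr}\le x_r$ for some $v\in N$ and $r\in R$.*

**Proof.** For any solution of (6), the quadratic $q'-\sum_r\ell'_rx_r$ vanishes at all roots by (5). So $(q',\ell')$ is a multiple of $(q,\ell)$. The first two lines of (6) determine $\lambda'$ from $\ell'$. This proves 1.

Let $r\ne t$ have the same pattern, and let $h$ be an affine function that vanishes on their contact set. Setting $\ell'_r=h$, $\ell'_t=-h$ and all other unknowns to zero solves (6). If $h\ne0$, then by 1 the facet is given by $\pm h(x)(x_r-x_t)\le0$, which is not valid. Hence both satellites are anchored. Their functions agree on the contact set, so they are equal.

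Finally, let $r\notin\bigcup_XA_X$, and let $h\neq0$ be affine and vanish on its contact set. Setting $\ell'_r=h$ and all other unknowns to zero solves (6). The facet is then given by $\ell_r(x)x_r\le0$, where $\ell_r\le0$ on the cube. Since $-\ell_r$ is a nonnegative combination of the functions $x_v$ and $1-x_v$, this is one of the stated exceptions. □

If the size restriction is removed by taking $b>n$, the threshold is zero. Anchored satellites then have $\ell_r=0$, so at most $\tau$ satellites occur in any facet. The growth studied in this paper is therefore caused by the size restriction.

For the constructions we need a partial converse.

**Lemma 2** *Suppose that $\lambda\ge 0$, $q=g$, and*
$$|A_X|<b_X<|A_X|+|T_X|\qquad\text{for all }X\subseteq N.\tag{7}$$
*If $q'-\sum_r\ell'_rx_r$ vanishes at all roots of (1), then $(q',\ell')$ extends to a solution of (6).*

**Proof.** By (5) and (7), any two members of $T_X$ can be exchanged in a root $X\cup U$ with $|U|=b_X$. So $\ell'_r(X)$ has a common value $\lambda'(X)$ on $T_X$, and such a root gives the third line of (6). If $\lambda(X)=0$ and $r\in T_X$, then $X\cup A_X$ and $(X\cup A_X)+r$ are both roots. Hence $\lambda'(X)=0$. □

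In the facet proofs we write an arbitrary quadratic that vanishes at all roots as
$$\pi=q'(x)-\sum_{r\in R}\ell'_r(x)x_r-\sum_{\{r,t\}\subseteq R}w_{rt}x_rx_t .\tag{8}$$
Note that $w_{rt}=0$ if there is a set $C$ avoiding $r$ and $t$ such that $C$, $C+r$, $C+t$ and $C+r+t$ are roots.

We use *sequential lifting* in the following form. Let $\phi$ be a function on the subsets of $N$, and let $f$ be an affine function of the variables of some $X\subseteq N$. Take the nodes $a\in N\setminus X$ one at a time. Give $x_a$ the coefficient $\min_W\{\phi(W+a)-f(W)\}$, where $W$ ranges over the sets on which $f$ is already defined. The extension satisfies $f\le\phi$ at every set not contained in $X$. Each step produces a point of equality outside the affine hull of the previous subcube.

### 2.1 Upper bounds

**Theorem 1** *For every fixed $k\ge2$ there is a constant $c$ such that the following hold for $b\ge k+2$.*

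1. *$M(n,b,k)\le c\,b^{e_k}$.*
2. *$F(n,b,k)\le n^c\binom{2^k}{k+1}^n$, which is at most $2^{k^2n}$ for large $n$. At most $n^c2^n$ of these facets have all their nonzero functions $\ell_r$ equal.*
3. *If $b=o(n)$, then $F(n,b,k)\le(k!+o(1))^n$.*

**Proof.** Consider a facet (1) with its threshold. In (6), identify the unknowns of satellites with the same pattern and delete repeated equations. By Lemma 1 the resulting integer system has a one-dimensional solution space. Its number of unknowns is bounded in terms of $k$. By Cramer's rule it has a nonzero integer solution whose entries are, up to sign, minors that each omit one column.

All entries of the matrix are $0$ or $\pm1$, except in the at most $2^k$ rows from the third line of (6). In those rows the entries have absolute value at most $b$, because $|A_X|<b_X$. The $1+k(k+1)/2$ columns of $q'$ have entries $0,\pm1$ and vanish outside those rows. Every nonzero term in the expansion of one of the minors therefore spends at least $k(k+1)/2$ of those rows on columns of $q'$. So it has at most $e_k$ factors of absolute value greater than $1$. This proves 1.

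Up to a permutation of $R$, the system (6) is determined by the tight sets, the zeros of $\lambda$, and the number of satellites of each pattern. By Lemma 1 the facets thus fall into at most $4^{2^k}(n+1)^\tau$ orbits under permutations of $R$. It remains to bound the size of an orbit.

At most $\tau$ satellites are not anchored. The function of an anchored satellite interpolates $\lambda$ at $k+1$ affinely independent points, so there are at most $\binom{2^k}{k+1}<2^{k^2}$ such functions. An orbit therefore has at most $n^\tau\binom{2^k}{k+1}^n$ members. If all nonzero $\ell_r$ are equal, it has at most $2^n$ members. This proves 2.

For 3 we may ignore the at most $2kn$ exceptions in Lemma 1. Let $j=|\bigcup_XA_X|$, so that $j\le2^kb$. Every other satellite is anchored and satisfies $\ell_r\le\lambda$. If two of them have different functions $\ell_r$ and $\ell_t$, their contact sets lie in the half-spaces $\ell_r\ge\ell_t$ and $\ell_r\le\ell_t$, respectively. So the convex hulls of the contact sets have disjoint interiors. Each hull contains a full-dimensional 0–1 simplex and hence has volume at least $1/k!$.

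These satellites therefore use at most $k!$ different functions. The orbit has at most $\binom nj\tau^j(k!)^n$ members, and this is $2^{o(n)}(k!)^n$ because $j=o(n)$. □

### 2.2 Chain-star inequalities

Our first class attains the base $k!$ by letting each satellite choose its own ordering of the nucleus.

Let $\mu$ be a function on the subsets of $N$. Its *gaps* are the numbers
$$\mu(Y+u)+\mu(Y+v)-\mu(Y)-\mu(Y+u+v)$$
for distinct $u,v\notin Y$. For an ordering $\sigma$ of $N$, let $\mu_\sigma$ be the affine function that agrees with $\mu$ on the $k+1$ initial segments of $\sigma$. This is the greedy construction of [5].

An *inversion* of $W\subseteq N$ is a pair $a\notin W$, $a'\in W$ with $a$ before $a'$ in $\sigma$. We have
$$\mu(W)-\mu_\sigma(W)=\text{a sum of gaps, one for each inversion of }W.\tag{9}$$
To see this, write $\mu(W)-\mu(\emptyset)$ as the sum of the increments caused by adding the nodes $a'\in W$ in the order $\sigma$. Supplying a missing predecessor of $a'$ lowers its increment by one gap. When all are supplied, the increment is the coefficient of $x_{a'}$ in $\mu_\sigma$. In particular, $\mu_\sigma\le\mu$ if all gaps are positive.

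Choose $S\subseteq R$ with $1\le|S|\le b-k-1$. Put $d=b-|S|+1$, so that $k+2\le d\le b$, and let
$$\mu(X)=-\frac{\kappa(X)}{d-1-|X|}=-\frac{\kappa(X)}{b_X-|S|}.\tag{10}$$
This function is zero on sets of size one and two, and negative elsewhere. Its increment from size $i-1$ to size $i$ is
$$\alpha_i=\frac12-\frac{(d-2)(d-3)}{2(d-i)(d-i-1)} .$$
These numbers decrease strictly for $i=1,\dots,k$, so all gaps are positive. If $\sigma(v)$ denotes the position of $v$, then $\mu_\sigma(x)=-\alpha_1+\sum_{v\in N}\alpha_{\sigma(v)}x_v$.

Now choose an ordering $\rho$, and an ordering $\sigma_r$ for every $r\in R\setminus S$. The *chain-star inequality* is
$$\kappa(x)+\sum_{r\in R\setminus S}\mu_{\sigma_r}(x)\,x_r+\mu_\rho(x)\,(b-x(V_n))\le0.\tag{11}$$
For $k=2$ it is of the type derived in [4].

Call the family $(\sigma_r)$ *rich* if every $X\subseteq N$ is an initial segment of at least $d$ of its members, and every ordered pair of distinct nodes of $N$ begins at least one member. There is a rich family with $2^kd$ members: take $d$ orderings for each $X$, using both orders of $X$ when $|X|=2$.

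**Example** Let $N=\{1,2,3\}$, $b=5$ and $S=\{s\}$, and let $\rho$ be the natural order. Then $4\alpha=(1,0,-4)$, and four times (11) is
$$x_1-3x_2-19x_3+3y_{12}+7y_{13}+8y_{23}+x_s-y_{1s}+4y_{3s}+\sum_{r\in R-s}\ \sum_{i=1}^3a^r_iy_{ir}\le1 .$$
Each vector $a^r$ is one of
$$(0,0,0),\ (0,-4,4),\ (-1,1,0),\ (-1,-4,5),\ (-5,1,4),\ (-5,0,5).$$
The family is rich if each of the six vectors is used at least three times. □

**Theorem 2** *The chain-star inequality (11) is valid for $P_n(b)$. It defines a facet of $P_n(b)$ if the family $(\sigma_r)$ is rich.*

**Proof.** Put $f_r=0$ for $r\in S$ and $f_r=\mu_{\sigma_r}$ otherwise. Then (11) has the form (1) with
$$\ell_r=f_r-\mu_\rho,\qquad q=-\kappa-(b-x(N))\mu_\rho.\tag{12}$$
Take $\lambda=\mu-\mu_\rho\ge0$, so that $\ell_r-\lambda=f_r-\mu$. By (3) and (10),
$$g(X)=(b_X-|S|)\mu(X)-b_X\mu_\rho(X)=q(X).$$
Hence the inequality is valid.

*Facet:* For a rich family the following properties hold.

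- (P1) $q=g$, and $\lambda$ vanishes on the initial segments of $\rho$.
- (P2) $A_\emptyset=S$ and $T_\emptyset=R\setminus S$. If $|X|\in\{1,2\}$, then $A_X=\emptyset$ and $S\subseteq T_X$.
- (P3) For all $X$ we have $|A_X|<b_X$, $S\subseteq A_X\cup T_X$ and $|T_X\setminus S|\ge d$. Hence $|A_X|+|T_X|\ge b+1$.
- (P4) Every satellite is anchored and belongs to some $T_{\{v\}}$. For $u\ne v$, the set $T_{\{u\}}\cap T_{\{u,v\}}$ contains a satellite outside $S$.

Let $\pi$ be as in (8).

(a) For distinct $r,t\in R\setminus S$, the sets $S$, $S+r$, $S+t$ and $S+r+t$ are roots. So $w_{rt}=0$.

(b) Let $s\in S$ and $|X|\in\{1,2\}$, and let $r,t\in T_X\setminus S$ be distinct. Choose a third node $r'\in T_X\setminus S$ and a set $W\subseteq T_X\setminus\{s,r,t,r'\}$ of size $b_X-2$. This is possible because $d\ge4$ and $|T_X|\ge b+1$. Adding any of the pairs $\{s,r\}$, $\{s,t\}$, $\{r',r\}$, $\{r',t\}$ to $X\cup W$ gives a root. Hence
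$$w_{sr}-w_{st}=w_{r'r}-w_{r't}=0.$$
By (P4), $w_{sr}$ has the same value for all $r\in R\setminus S$.

Now let $X$ consist of the first node of $\rho$. Here $\lambda(X)=0$ and $A_X=\emptyset$, so adding at most two members of $T_X$ to $X$ gives a root. Thus $w$ vanishes on all pairs in $T_X$. This set contains $S$ and some other satellite, so $w=0$.

(c) By Lemma 2 we obtain a solution $(q',\ell',\lambda')$ of (6). Fix $s\in S$ and put
$$\mu'=\lambda'-\ell'_s,\qquad f'_r=\ell'_r-\ell'_s,\qquad q''=q'-(b-x(N))\ell'_s .$$
Then $f'_r(X)=\mu'(X)$ for $r\in T_X$, and for all $X$
$$q''(X)=(b_X-|A_X|)\mu'(X)+\sum_{r\in A_X}f'_r(X).\tag{13}$$
By (P2), the functions $\mu'$, $q''$ and $f'_t$ for $t\in S$ vanish on all sets of size one and two. So $f'_t=0$ for $t\in S$. A quadratic is determined by its values on sets of size at most two, so $q''$ is a multiple of $\kappa$. The solution $(q,\ell,\lambda)$ has $q''=-\kappa$. After subtracting a multiple of it we may assume that $q''=0$.

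(d) Since $A_X\subseteq S$ and $|A_X|<b_X$ for all $X$, equation (13) gives $\mu'=0$.

(e) Every satellite is anchored, so $f'_r=0$ for all $r$. The affine function $\ell'_s=\lambda'$ vanishes on the initial segments of $\rho$, so it is zero. Thus $\pi=0$ after the subtraction in (c), and (11) defines a facet. □

**Corollary 1** *If $k\ge2$ is fixed and $k+2\le b=o(n)$, then $F(n,b,k)=(k!+o(1))^n$.*

**Proof.** Fix $\rho$ and a one-node set $S$, and reserve $2^kb$ satellites for a rich family. The other satellites may take arbitrary orderings. This gives $(k!)^{n-k-1-2^kb}$ different inequalities with the same nonzero $q$, so they define different facets. The upper bound is Theorem 1. □

### 2.3 Corner-star inequalities

We now modify the chain-star inequalities by adding satellites that exceed the threshold at a single corner of the cube. Each corner $X$ with $|X|\ge3$ will force a new prime into the coefficients. There are $e_k-1$ such corners.

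By the prime number theorem there is an absolute constant $C_0$ with the following property. If $k\ge 2$ and $d\ge C_0k2^k$, then $d\ge15k^3$, and the interval $[0.9d,\ d-k-1]$ contains at least $3e_k$ primes.

For such an integer $d$ we define a new function $\mu$. For $|X|\le2$ we keep (10). For every $X$ with $|X|\ge3$, taken in order of size, fix distinct $u,v\in X$ and choose a prime $p_X$ in the interval. Put
$$c_X=d-1-|X|-p_X,\qquad \hat\mu(X)=\mu(X-u)+\mu(X-v)-\mu(X-u-v).$$
Then $0\le c_X\le0.1d$. Define $\mu(X)$ by
$$p_X\,\mu(X)+c_X\,\hat\mu(X)=-\kappa(X).\tag{14}$$

**Lemma 3** *All gaps of $\mu$ lie in $[\frac2{3d},\frac4{3d}]$, and $\mu(X)<0$ unless $|X|\in\{1,2\}$. The primes can be chosen to be distinct and such that each $p_X$ divides the denominator of $\mu(X)$.*

**Proof.** Put $\eta=-d\mu-\kappa$. We show by induction that $0\le\eta\le1/6$. We have $\eta(\emptyset)=1/(d-1)$, and $\eta=0$ on sets of size one and two. Let $|X|\ge3$. All gaps of $-\kappa$ equal $1$, so
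$$\theta:=d\hat\mu(X)+\kappa(X)=1-\eta(X-u)-\eta(X-v)+\eta(X-u-v)\in[\tfrac23,\tfrac76].$$
Also $(|X|+1)\kappa(X)\le k^3/2\le d/30$. From (14) we get
$$0\le\eta(X)=\frac{(|X|+1)\kappa(X)+c_X\theta}{p_X}\le\frac{d/30+7d/60}{0.9d}=\frac16 .$$
The claims on gaps and signs now follow from $d\mu=-\kappa-\eta$.

Next write (14) as $\mu(X)=\hat\mu(X)-\gamma_X/p_X$, where
$$\gamma_X=\kappa(X)+(d-1-|X|)\hat\mu(X)=\frac{(|X|+1)\kappa(X)+(d-1-|X|)\theta}{d}.$$
The number $\gamma_X$ lies in $(0,2)$ and does not depend on $p_X$.

Let $Q$ be the product of $d-1$ and the primes chosen before $p_X$. By induction, $Q\mu$ is integral on all earlier sets. So $Q\gamma_X$ is a positive integer smaller than $2d^{e_k-1}\le d^{e_k}$. It has fewer than $2e_k$ prime factors in our interval, since each of them exceeds $\sqrt d$. Hence we can choose a new prime $p_X$ that does not divide $Q\gamma_X$. As $(d-1)/2<p_X<d-1$, it does not divide $Q$ either. Therefore it divides the denominator of $\mu(X)$. □

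**Lemma 4** *For each $X$ with $|X|\ge3$ there is an affine function $\varphi_X$ with $\varphi_X(X)=\hat\mu(X)>\mu(X)$ and $\varphi_X\le\mu$ at all other sets. The sets at which $\varphi_X=\mu$ include $k+1$ affinely independent points. They also include $\emptyset$, a one-node set, $X-u$, $X-v$ and $X-u-v$.*

**Proof.** Let $\sigma$ begin with the nodes of $X-u-v$, followed by $u$ and then $v$. Let $\Delta=\hat\mu(X)-\mu(X)$, which is a gap. On the subsets of $X$ put $\varphi_X=\mu_\sigma+\Delta x_v$. Then $\varphi_X(X)=\hat\mu(X)$. Also $\varphi_X=\mu$ at $X-u$ and at all initial segments up to $X-v$. These are $|X|+1$ affinely independent points.

Let $W\subset X$ be any other proper subset. If $v\notin W$, then $\varphi_X(W)=\mu_\sigma(W)\le\mu(W)$. If $v\in W$, then $W$ has at least two inversions, so (9) gives $\mu(W)-\mu_\sigma(W)\ge\frac4{3d}\ge\Delta$. We extend $\varphi_X$ to $N$ by sequential lifting with $\phi=\mu$. □

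Suppose that $d\le b$ and $n\ge b+2^{k+1}d$. Choose the primes as in Lemma 3, and choose $S\subset R$ with $|S|=b-d+1$. For every $X$ with $|X|\ge3$, give $c_X$ further satellites the function $f_r=\varphi_X$. At least $2^kd$ satellites remain. Give them functions $f_r=\mu_{\sigma_r}$ from a rich family. For any ordering $\rho$, the *corner-star inequality* is
$$\kappa(x)+\sum_{r\in R\setminus S}f_r(x)\,x_r+\mu_\rho(x)\,(b-x(V_n))\le0.\tag{15}$$

**Theorem 3** *Let $k\ge2$, $C_0k2^k\le d\le b$ and $n\ge b+2^{k+1}d$. Then the corner-star inequality (15) defines a facet of $P_n(b)$. Every positive multiple of it with integer coefficients has a coefficient of at least $(0.9d)^{e_k}$.*

**Proof.** Put $f_r=0$ on $S$, and define $\ell_r$, $q$ and $\lambda$ as in the proof of Theorem 2. For $|X|\le2$ we have $g(X)=q(X)$ as before. For $|X|\ge3$ the set $A_X$ consists of $S$ and the $c_X$ satellites with function $\varphi_X$. So $b_X-|A_X|=p_X>0$, and (14) gives
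$$g(X)=p_X\mu(X)+c_X\hat\mu(X)-b_X\mu_\rho(X)=q(X).$$
Hence (15) is valid.

*Facet:* Properties (P1)–(P4) hold by richness and Lemmas 3 and 4. Steps (a), (b), (c) and (e) use only these properties and (12), so it suffices to replace step (d). Equation (13) gives $\mu'(X)=0$ for $|X|\le2$. Let $|X|\ge3$, and assume that $\mu'$ vanishes on smaller sets. For $r\in A_X\setminus S$ the function $f'_r$ is affine, so Lemma 4 gives
$$f'_r(X)=\mu'(X-u)+\mu'(X-v)-\mu'(X-u-v)=0 .$$
Then (13) reduces to $p_X\mu'(X)=0$. Thus $\mu'=0$, and (15) defines a facet.

*Coefficients:* Suppose that multiplying (15) by $\Lambda>0$ makes its coefficients integral. For $s\in S$, every function $\Lambda f_r=\Lambda\ell_r-\Lambda\ell_s$ is then integral. Every $T_X$ is nonempty, so $\Lambda\mu$ is integral too. Since $\mu(\emptyset)=-1/(d-1)$, the number $\Lambda$ is an integer multiple of $d-1$. By Lemma 3 it is divisible by every $p_X$, and no $p_X$ divides $d-1$. So $\Lambda\ge(d-1)\prod_Xp_X$.

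The first two nodes of $\rho$ have coefficients $1/(d-1)$ and $0$ in $\mu_\rho$. The edge between them therefore has coefficient $1-1/(d-1)$ in (15). After scaling, this coefficient is at least $(d-2)\prod_Xp_X\ge(0.9d)^{e_k}$. □

**Corollary 2**

1. *Let $k\ge2$ and $\varepsilon>0$ be fixed. If $n\ge(1+\varepsilon)b$ and $b\to\infty$, then $M(n,b,k)=\Theta(b^{e_k})$.*
2. *For large $n$, the polytope $P_n(\lfloor n/2\rfloor)$ has a multistar facet with a nucleus of at most $\frac12\log_2n$ nodes that needs a coefficient of size $2^{\Omega(\sqrt{n\log n})}$.*

**Proof.** For 1, combine Theorem 1 with Theorem 3 for $d=\min\{b,\lfloor(n-b)/2^{k+1}\rfloor\}$. For 2, let $d=\lceil C_0k2^k\rceil$ and take the largest $k$ with $2^{k+1}d\le n/2$. Then $4^k=\Theta(n/\log n)$ and $e_k\log(0.9d)=\Theta(k2^k)$. □

### 2.4 Hyperplane-star inequalities

When $b$ is proportional to $n$, a constant fraction of the satellites may exceed the threshold. The volume argument of Theorem 1 no longer restricts them, and our last class builds their functions from hyperplanes spanned by vertices of a cube. The following result is due to Tikhomirov [14].

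**Proposition 2** *An $m\times m$ matrix with independent uniform $\pm1$ entries is singular with probability $(1/2+o(1))^m$.* □

For a set $J$ of $k-3$ nodes, let $\mathcal H$ be the set of affine functions $h$ on $\{0,1\}^J$ with these properties:

- the maximum of $h$ is $1$;
- the zeros of $h$ in the cube span a hyperplane;
- $h$ is positive on at most a fraction $1/k$ of the cube.

The set $\mathcal H$ is finite and invariant under each reflection $x_i\mapsto1-x_i$. We estimate its size by means of random vertices, in the manner of Odlyzko [8].

**Lemma 5** *As $k\to\infty$, $|\mathcal H|\ge2^{(1-o(1))k^2}$.*

**Proof.** Let $\zeta$ be the probability that $m+1$ independent uniform points of $\{0,1\}^m$ are affinely dependent. Normalizing the first column of a $\pm1$ matrix shows that $\zeta$ is the singularity probability for order $m+1$. So $\zeta=2^{-(1+o(1))m}$.

For a hyperplane $H$ spanned by cube vertices, let $a_H$ be the fraction of the vertices on $H$. Let $P_H$ be the probability that the first $m$ points span $H$. Then
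$$\sum_HP_H\ge1-\zeta,\qquad\sum_HP_Ha_H\le\zeta,\qquad P_H\le a_H^m .$$
For large $m$ the hyperplanes with $a_H\le4\zeta$ therefore have total probability at least $1/2$. There are at least $\frac12(4\zeta)^{-m}=2^{(1-o(1))m^2}$ of them.

Split $J$ into $J_0$ and $J_1$ with $|J_1|=\lceil\log_2k\rceil$. For each spanned hyperplane in $\mathbb R^{J_0}$, choose an affine $h_0$ that vanishes on it and has maximum $1$ on the cube. The function $h=h_0-x(J_1)$ is positive only where $x(J_1)=0$. Each node of $J_1$, added to a maximizer of $h_0$, gives a further affinely independent zero. So $h\in\mathcal H$. Different hyperplanes give different functions. □

**Theorem 4** *There is a sequence $\varepsilon_k\to0$ with the following property. Let $b/n\to\beta\in(0,1)$, and let $k$ be fixed and sufficiently large in terms of $\beta$. Then $F(n,b,k)\ge2^{(1-\varepsilon_k)k^2n}$ for all large $n$.*

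**Proof.** Assume that $4/k<\min\{\beta,1-\beta\}$ and $\mathcal H\neq\emptyset$. Write $N=\{u,v,z\}\cup J$. We first construct an inequality on $V_n-z$ with nucleus $N'=N-z$ and $\lambda=x_ux_v$, and then lift in $z$.

Let $n_0=\lceil2n/k\rceil$, and assign the functions $\ell_r$ as follows.

- Each of $0$, $x_u+x_v-1$, $x_u$ and $x_v$ goes to $n_0$ satellites.
- For each $i\in J$, one satellite gets $1-x_i$.
- A set of $n_+$ satellites gets the functions $x_u-h$, $h\in\mathcal H$, each equally often. Here $n_+$ is the largest multiple of $|\mathcal H|$ not exceeding $b-2n_0$.
- A set of $n_-$ satellites gets the functions $h\in\mathcal H$, each equally often. Here $n_-$ is as large as possible. The fewer than $|\mathcal H|$ remaining satellites get $0$.

Thus $n_+=(\beta-4/k+o(1))n$ and $n_-=(1-\beta-4/k+o(1))n$.

(a) By the reflection invariance of $\mathcal H$, the total contribution of the last two groups to (3) does not depend on the variables of $J$. So, for some function $G$,
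$$g=(b-x(N'))\,x_ux_v+\sum_{i\in J}(1-x_i)(1-x_ux_v)+G(x_u,x_v).$$
The cubic terms cancel. We may therefore take $q=g$, which makes (1) valid on $V_n-z$.

(b) We verify (7). By invariance, the number of $h\in\mathcal H$ that are positive at a given vertex is the same for all vertices. By double counting it is at most $|\mathcal H|/k$. Also
$$\lambda=\min\{x_u,x_v\}=\max\{0,x_u+x_v-1\}$$
on the cube. For large $n$ and every $X\subseteq N'$ it follows that
$$|A_X|\le n_0+k+n_++n/k\le b-n/k+k<b_X,$$
$$|A_X|+|T_X|\ge3n_0+n_+-n/k\ge b+n/k-|\mathcal H|>b_X .$$

(c) Every satellite is anchored with respect to $N'$. In the first group, the contact set consists of all points with one of three values of $(x_u,x_v)$. For a function $h\in\mathcal H$, the contact points with $x_ux_v=0$ span the hyperplane $h=0$, and there is another contact point with $x_ux_v=h=1$. The same argument applies to $1-x_i$. It also applies to $x_u-h$, with $x_u(1-x_v)$ in place of $x_ux_v$.

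(d) In any solution of (6), $\lambda'$ vanishes where $x_ux_v=0$. Take a satellite with $\ell_r=x_u$. Its function $\ell'_r$ vanishes where $x_u=0$, so $\ell'_r=\omega x_u$ for some scalar $\omega$. It follows that $\lambda'=\omega\lambda$. By (c) we get $\ell'=\omega\ell$, and then $q'=\omega q$ because all sets are tight.

(e) We now lift in $z$. Put $\tilde\ell_r=\ell_r-\ell_r(\emptyset)x_z$, so that $\tilde\ell_r(\{z\})=0$. For $X\subseteq N'$ let
$$\psi(X)=\max\Big\{\sum_{r\in U}\tilde\ell_r(X+z)\ \Big|\ U\subseteq R,\ |U|\le b_X-1\Big\}-q(X).$$
Sequential lifting with $\phi=-\psi$, starting at $\emptyset$, yields an affine function $a\ge\psi$ with equality at $k$ affinely independent subsets of $N'$, one of which is $\emptyset$. The *hyperplane-star inequality*
$$\sum_{r\in R}\tilde\ell_r(x)\,x_r\le q(x)+a(x)\,x_z\tag{16}$$
is valid for $P_n(b)$ by (a) and the definition of $\psi$.

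(f) We show that (16) defines a facet. Let $\pi$ be as in (8). Since $a(\emptyset)=-q(\emptyset)$, every set $U+z$ with $U\subseteq R$ and $|U|\le2$ is a root. So $w=0$.

By Lemma 2 and (d), we can subtract a multiple of the slack of (16) so that $\pi$ vanishes identically for $x_z=0$. Then $\pi=a'x_z$, where $a'$ is affine in the other variables. The roots $\{z\}$ and $\{z,r\}$ show that $a'$ has no satellite terms. Each $X$ with $a(X)=\psi(X)$ gives a root that meets $N$ in $X+z$, so $a'(X)=0$. Hence $a'=0$.

(g) Rearranging the functions among the satellites leaves the nonzero right-hand side of (16) unchanged. Different arrangements therefore give different facets. By Stirling's formula, the last two groups alone have $|\mathcal H|^{\,n_++n_--o(n)}$ arrangements. Since $n_++n_-=(1-8/k+o(1))n$, the theorem follows from Lemma 5. □

Theorems 1 and 4 determine the logarithm of the growth rate to first order in $k$. We have not determined the exact rate for an individual $k$ when $b$ is proportional to $n$.

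## 3 Separation of chain-star inequalities

Sørensen [13] observed that, for a given nucleus, the satellites of his inequalities can be chosen independently of each other. The chain-star inequalities keep this useful property.

**Theorem 5** *Given a point $(\bar x,\bar y)$, a nucleus $N$ and the size $|S|$, a chain-star inequality (11) with largest left-hand side can be found with $O(nk\log k)$ arithmetic operations and comparisons.*

**Proof.** The size $|S|$ determines $\alpha_1>\dots>\alpha_k$. Apart from terms that depend on neither $S$ nor the orderings, the left-hand side of (11) is
$$\sum_{r\in R\setminus S}\Big(\sum_{v\in N}\alpha_{\sigma_r(v)}\bar y_{vr}-\alpha_1\bar x_r\Big)+\sum_{v\in N}\alpha_{\rho(v)}\big((b-1)\bar x_v-\bar y(\delta(v))\big).$$
By the rearrangement inequality, a best $\sigma_r$ lists $N$ by decreasing $\bar y_{vr}$. Likewise, a best $\rho$ lists $N$ by decreasing slack $(b-1)\bar x_v-\bar y(\delta(v))$ of the star inequalities.

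We compute the best contribution of each satellite in this way, and place the $|S|$ satellites with the smallest contributions in $S$. This takes at most $n$ sorts of $k$ numbers and one linear-time selection. □

Trying each of the at most $b-k-1$ sizes of $S$ separates all chain-star inequalities with the given nucleus. The inequality found is valid whether or not its family of orderings is rich.
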